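# A sharp lower bound for modified SSOR iterative methods with arbitrarily many underrelaxation parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The modified symmetric successive overrelaxation (MSSOR) method of Xie and Ma for complex symmetric systems with matrix $W+\mathrm iT$ uses one parameter in the forward sweep and another in the backward sweep. We determine how much can be gained by giving every sweep its own parameter. Let the moduli of the eigenvalues of $W^{-1}T$ range over a compact set of Lebesgue measure $\ell>0$. For every cycle of parameters lying all in $[0,1]$ or all in $[1,2]$, the worst-case convergence factor per double sweep is at least $1-2/(1+\sqrt{1+\ell^2})$. This bound is attained on $[0,\ell]$, and on every interval three parameters come within a factor 3 of it in the number of sweeps. It can exceed the classical Chebyshev lower bound on the number of sweeps by an arbitrarily large factor. A five-parameter example shows that it fails when under- and overrelaxation are mixed. We also find the exact optimal factor for cycles of any given length with unrestricted real parameters.

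**KEYWORDS:** MSSOR method, variable parameters, optimal convergence factor, lower bound, Green function

**MSC2010:** 65F10, 31A15

## INTRODUCTION

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite. We study the complex system $(W+\mathrm iT)(u+\mathrm iv)=p+\mathrm iq$ in its real form

$$Ax\equiv\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}p\\q\end{pmatrix}\equiv b.\tag{1}$$

The eigenvalues of $S=W^{-1}T$ are real. Let $\alpha$ and $\beta$ be the smallest and the largest of their moduli, and put

$$\gamma(t)=\frac{t}{1+\sqrt{1+t^2}}=e^{-\operatorname{arsinh}(1/t)},\qquad\text{so that}\qquad \gamma(t)^2=1-\frac{2}{1+\sqrt{1+t^2}}.$$

Several relaxation methods have been analysed for (1). Salkuyeh et al [1] showed that block SOR has optimal factor $\gamma(\beta)^2$, and Liang and Zhang [2] studied SSOR. Edalatpour et al [3] attached different parameters to the two *blocks*, which leads to the factor

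$$\chi=\frac{\sqrt{1+\beta^2}-\sqrt{1+\alpha^2}}{\sqrt{1+\beta^2}+\sqrt{1+\alpha^2}}.\tag{2}$$

Xie and Ma [4] attached different parameters to the two *sweeps*. Their Theorem 2 gives $\gamma(\alpha)^2$ as the optimal factor. The correct value is $\gamma(\beta)^2$; see Remark 4.

This raises the question of what more sweep parameters can achieve. The strongest lower bound known to us comes from the theory of semi-iterative methods [5]. For the interval $[\alpha,\beta]$ it gives the factor (2) per double sweep, which is below $1/3$ whenever $\beta=2\alpha$.

We call a cycle of parameters *one-sided* if they lie all in $[0,1]$ or all in $[1,2]$, as they do in every experiment of Ref. 4. Our main result, Theorem 1, shows that one-sided cycles are limited by the *Lebesgue measure* of the spectral set. On $[\alpha,\beta]$ their worst-case factor per double sweep is at least $\gamma(\beta-\alpha)^2$. For $\beta=2\alpha\to\infty$ this tends to 1. Theorem 2 shows that the bound has the right order on every interval, and Theorem 3 gives the exact optimum for unrestricted real parameters.

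## THE MSSOR ITERATIVE METHOD WITH VARIABLE PARAMETERS

Write $A=D-L-U$, where $D=\operatorname{diag}(W,W)$ and $L$, $U$ are strictly lower and upper block triangular.

**Algorithm 1** MSSOR method with parameters $\omega_1,\omega_2,\dots$

Step 1: Choose $x^0$ and set $j=1$.

Step 2: If $j$ is odd, solve $(D-\omega_jL)x^j=((1-\omega_j)D+\omega_jU)x^{j-1}+\omega_jb$. If $j$ is even, solve the same equation with $L$ and $U$ interchanged.

Step 3: Unless the residual is small enough, increase $j$ by one and repeat Step 2.

Let $r_1,r_2$ be the two blocks of the residual $b-Ax$. For a unit eigenvector $w$ of $W^{-1/2}TW^{-1/2}$ with eigenvalue $\mu$, put

$$d=w^{\mathrm T}W^{-1/2}r_1,\qquad s=-\mathrm iw^{\mathrm T}W^{-1/2}r_2,\qquad z=\mathrm i\mu .$$

With $c=1-\omega$, define

$$X_c=\begin{pmatrix}c&0\\ \omega z&1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K_c(z)=X_cJX_c=\begin{pmatrix}c\omega z&c\\c+\omega^2z^2&\omega z\end{pmatrix}.$$

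The update $u\leftarrow u+\omega W^{-1}r_1$ acts on $(d,s)^{\mathrm T}$ as $X_c$, and $v\leftarrow v+\omega W^{-1}r_2$ acts as $JX_cJ$. Thus a forward sweep acts as $JK_c$ and a backward sweep as $K_cJ$. The first $N$ sweeps act as $J^N\Pi_N$, where

$$\Pi_N(z)=K_{c_N}(z)\cdots K_{c_1}(z),\qquad c_j=1-\omega_j.$$

Hence the worst-case reduction of the residual in the $D^{-1}$-norm is the maximum of $\|\Pi_N(\mathrm i\mu)\|$ over the eigenvalues $\mu$ of $S$. Here $\|\cdot\|$ is the 2-norm.

Since $X_cX_{c'}=X_{cc'}$, adjacent half sweeps merge, as is classical for two-block SSOR [6]. Therefore $N$ sweeps cost $N+1$ solves with $W$, and $\Pi_N$ has degree at most $N+1$ in $z$. Also $K_c(-z)=-\Sigma K_c(z)\Sigma$ with $\Sigma=\operatorname{diag}(1,-1)$, so only $|\mu|$ matters.

If the parameters repeat with period $m$, we define the worst-case convergence factor per sweep on a compact set $E\subset[0,\infty)$ by

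$$\varrho(E)=\max_{\mu\in E}\rho\big(\Pi_m(\mathrm i\mu)\big)^{1/m}.$$

The case $m=1$ is SSOR. For $m=2$ and $E$ the set of moduli of the eigenvalues of $S$, the number $\varrho(E)^2$ is the spectral radius studied in Ref. 4.

Put $\kappa=|c_1\cdots c_m|$ and $a_j=c_jc_{j+1}$, with $c_{m+1}=c_1$. Since $\det K_c=-c^2$, the eigenvalues of $\mathrm i^{-m}\Pi_m(\mathrm i\mu)$ are the roots of

$$\lambda^2-\Delta(\mu)\lambda+\kappa^2=0,\qquad \Delta(\mu)=\mathrm i^{-m}\operatorname{tr}\big(JX_{a_m}\cdots JX_{a_1}\big)\Big|_{z=\mathrm i\mu}.\tag{3}$$

The polynomial $\Delta$ is real, has degree at most $m$, and has the parity of $m$. Its coefficient of $\mu^m$ is $\prod_j(1-a_j)$. Finally, $(1,1)K_c(1)=(1,1)$ gives

$$\operatorname{tr}\Pi_m(1)=1+(-1)^m\kappa^2.\tag{4}$$

## A LOWER BOUND FOR ONE-SIDED PARAMETERS

The classical lower bound uses the fact that no consistent method contracts at the single point $z=1$. We first show that underrelaxed sweeps cannot contract anywhere on the line $\operatorname{Re}z=1$.

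**Lemma 1** *Let $\omega_1,\dots,\omega_N\in[0,1]$ and $\operatorname{Re}z=1$. Then $\|\Pi_N(z)(1,1)^{\mathrm T}\|\geqslant\sqrt2$.*

*Proof*: Let $z=1+\mathrm i\xi$. For real $t$ consider the Hermitian form

$$Q_t(d,s)=|d+s|^2+(2+t^2)\xi^2\operatorname{Re}(s\bar d)+2t\xi\operatorname{Im}(s\bar d).$$

The matrix $K_c$ maps $(d,s)$ to $(d',s')=(cy,\ cd+\omega zy)$, where $y=s+\omega zd$. Write $y\bar d=R+\mathrm iH$ with $R,H$ real, and put $\sigma=\omega^2+c^2t$ and $\delta=\omega-ct$. We claim that

$$Q_{-t}(d',s')-Q_\sigma(d,s)=\omega\xi^2\Big(|y-(1+\sigma)d|^2+c\,|(1-t)y-d|^2+(1+c)\delta^2R\Big).\tag{5}$$

To verify this, note that

$$s\bar d=R+\mathrm iH-\omega z|d|^2,\qquad s'\overline{d'}=c^2(R-\mathrm iH)+c\omega z|y|^2.\tag{6}$$

Moreover, $d+s=(y+cd)-\mathrm i\omega\xi d$ and $d'+s'=(y+cd)+\mathrm i\omega\xi y$, so

$$|d'+s'|^2-|d+s|^2=2\omega^2\xi H+\omega^2\xi^2(|y|^2-|d|^2).$$

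On the left side of (5), the coefficient of $H$ is therefore $2\xi(\omega^2+c^2t-\sigma)=0$. The remaining terms are

$$\omega\xi^2\big(1+c(1-t)^2\big)|y|^2+\omega\xi^2\big(c+(1+\sigma)^2\big)|d|^2-\xi^2\big(2\omega(1+c)+\sigma^2-c^2t^2\big)R.$$

The coefficients of $|y|^2$ and $|d|^2$ agree with those on the right side. Since $\sigma-ct=\omega\delta$ and $\sigma+ct=2\omega-(1+c)\delta$, the coefficient of $R$ on both sides is

$$-\omega\xi^2\big(2(1+c)+2\omega\delta-(1+c)\delta^2\big).$$

This proves (5).

Now let $c\in[0,1]$. By (6), $\operatorname{Re}(s\bar d)\geqslant0$ implies $R\geqslant0$ and $\operatorname{Re}(s'\overline{d'})\geqslant0$. Together with (5), this shows that $K_c$ preserves the property

$$\operatorname{Re}(s\bar d)\geqslant0\quad\text{and}\quad Q_t(d,s)\geqslant4+2\xi^2\ \text{ for all real }t.$$

The vector $(1,1)$ has this property. Its image $(d,s)$ under $\Pi_N(z)$ thus satisfies

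$$4+2\xi^2\leqslant Q_0(d,s)\leqslant(2+\xi^2)(|d|^2+|s|^2).\qquad\square$$

We need some standard facts from potential theory.

**Lemma 2 (Refs. 7, 8)** *Let $F\subset\mathbb R$ be a finite union of disjoint nondegenerate compact intervals. Let $g$ be the Green function of its complement with pole at infinity, extended by zero on $F$.*

(i) *The function $g$ is continuous and nonnegative, and $g(z)=\int\log|z-t|\,d\nu(t)+\mathrm{const}$ for a probability measure $\nu$ on $F$.*

(ii) *The function $\int(z-t)^{-1}d\nu(t)$ extends continuously from the upper half-plane to the interior of $F$, and has no zero there.*

(iii) *(Bernstein–Walsh) Every polynomial $f$ of degree at most $k$ satisfies $|f(z)|\leqslant e^{kg(z)}\max_F|f|$.*

The next lemma says that, among such sets of a given measure, an interval maximizes the minimum of $g$ on every horizontal line.

**Lemma 3** *If the set $F$ in Lemma 2 has measure $2\ell$, then*

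$$\min_{\xi\in\mathbb R}g(\xi+\mathrm iy)\leqslant\operatorname{arsinh}(y/\ell),\qquad y>0.$$

*Proof*: Denote the minimum by $\varphi(y)$ and the upper half-plane by $\mathbb C_+$. The function $\varphi$ is continuous on $[0,\infty)$, and $\varphi(0)=0$. Since $e^{-g}$ is the modulus of a bounded analytic function on $\mathbb C_+$, the three-lines theorem shows that $\varphi$ is concave. It thus suffices to prove

$$\varphi'(y_0)\leqslant(y_0^2+\ell^2)^{-1/2}\tag{7}$$

at each $y_0>0$ where $\varphi$ is differentiable. Let $z_0=\xi_0+\mathrm iy_0$ be a point where the minimum is attained. We proceed in three steps.

(a) *An analytic self-map of $\mathbb C_+$.* Put

$$G=\frac1{g_\xi-\mathrm ig_y}=\Big(\int\frac{d\nu(t)}{z-t}\Big)^{-1}.$$

Then $G$ maps $\mathbb C_+$ analytically into itself, and $G(z)=z+O(1)$ at infinity. At $z_0$ we have $g_\xi=0$ and $g_y=\varphi'(y_0)$. Hence $G(z_0)=\mathrm i\eta$ with $\eta=1/\varphi'(y_0)>0$.

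Let $\xi$ be interior to $F$. For $0<\varepsilon<y_0$, concavity gives

$$1/\eta\leqslant\varphi(\varepsilon)/\varepsilon\leqslant g(\xi+\mathrm i\varepsilon)/\varepsilon .$$

Letting $\varepsilon\to0$, and using $g=0$ on $F$, we obtain

$$G(\xi)=\mathrm i/g_y(\xi+\mathrm i0)\in\mathrm i(0,\eta].\tag{8}$$

(b) *A superharmonic function.* Put $(\sigma,\lambda)=\eta\,(y_0,\ell)/\sqrt{y_0^2+\ell^2}$, so that $\sigma^2+\lambda^2=\eta^2$. The map $\zeta=\sqrt{w^2+\lambda^2}$ takes $\mathbb C_+\setminus\mathrm i(0,\lambda]$ conformally onto $\mathbb C_+$. It sends $\mathrm i\eta$ to $\mathrm i\sigma$ and the two sides of the slit to $(-\lambda,\lambda)$. Define

$$h(w)=\sigma\log\left|\frac{\zeta+\mathrm i\sigma}{\zeta-\mathrm i\sigma}\right|+\lambda\arg\frac{\zeta-\lambda}{\zeta+\lambda},$$

with the argument in $(0,\pi)$. This function is positive and superharmonic off the slit. It extends continuously to the slit with the value $\pi\lambda$.

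At a real point $\zeta=t$ with $0<|t|<\lambda$, the derivative of $h$ with respect to $\operatorname{Im}\zeta$ is

$$\frac{2\sigma^2}{\sigma^2+t^2}-\frac{2\lambda^2}{\lambda^2-t^2}<0.$$

So $h\leqslant\pi\lambda$ near each point of $\mathrm i(0,\lambda)$, and the super-mean inequality holds there for small circles. The single point $\mathrm i\lambda$ is removable, because $h$ is continuous at it. Thus $h$ is superharmonic on all of $\mathbb C_+$.

A point of $\mathrm i(\lambda,\eta)$ corresponds to $\zeta=\mathrm it$ with $0<t<\sigma$, and there

$$h=\pi\lambda+2\sigma\operatorname{artanh}(t/\sigma)-2\lambda\arctan(t/\lambda)\geqslant\pi\lambda.$$

Consequently,

$$h\geqslant\pi\lambda\quad\text{on }\mathrm i(0,\eta].\tag{9}$$

(c) *Comparison.* Consider

$$k(z)=\sigma\log\left|\frac{z-\bar z_0}{z-z_0}\right|+\lambda\int_F\frac{\operatorname{Im}z}{|z-t|^2}\,dt .$$

The function $h\circ G-k$ is superharmonic on $\mathbb C_+\setminus\{z_0\}$. It is bounded below, since $h\geqslant0$ and $h(G(z))\geqslant-\sigma\log|z-z_0|-O(1)$ near $z_0$.

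At interior points of $F$ we have $k\to\pi\lambda$, so the lower limit of $h\circ G-k$ is nonnegative by (8) and (9). The same holds at points of $\mathbb R\setminus F$, where $k\to0$. Only finitely many boundary points remain, so the extended minimum principle [7] gives $h\circ G\geqslant k$.

As $Y\to+\infty$,

$$Yh(G(\mathrm iY))\to2\sigma^2+2\lambda^2=2\eta^2,\qquad Yk(\mathrm iY)\to2\sigma y_0+2\lambda\ell=2\eta\sqrt{y_0^2+\ell^2}.$$

Hence $\eta\geqslant\sqrt{y_0^2+\ell^2}$, which is (7). □

**Remark 1** As $y\to\infty$, Lemma 3 becomes Pólya's inequality $\operatorname{cap}F\geqslant|F|/4$ (see Ref. 7). Step (c) is a subordination argument of the kind used for Löwner's lemma. A related bound on the measure of spectra of discrete Schrödinger operators is due to Deift and Simon [9]. We know of no reference for Lemma 3 itself.

We can now prove the main result.

**Theorem 1** *Let $E\subset[0,\infty)$ be compact, with Lebesgue measure $\ell>0$.*

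(i) *For every $N$ and all $\omega_1,\dots,\omega_N\in[0,1]$,*
$$\max_{\mu\in E}\|\Pi_N(\mathrm i\mu)\|\geqslant\gamma(\ell)^{N+1}.$$

(ii) *Every one-sided cycle, of any length, satisfies*
$$\varrho(E)^2\geqslant\gamma(\ell)^2=1-\frac2{1+\sqrt{1+\ell^2}}.$$

(iii) *Equality holds in* (ii) *for $E=[0,\ell]$ and the constant parameter $\omega=1-\gamma(\ell)$.*

*Proof*: (i) Denote the maximum by $\theta$. We may assume $\theta<1$. The vector polynomial

$$f(\mu)=\Pi_N(-\mathrm i\mu)(1,1)^{\mathrm T}/\sqrt2$$

has degree at most $N+1$ and satisfies $\|f\|\leqslant\theta$ on $E\cup(-E)$. By Lemma 1, $\|f(\xi+\mathrm i)\|\geqslant1$ for every real $\xi$. In particular, $f$ is not constant.

On the real line $\|f\|^2$ is a nonconstant polynomial. After its isolated points are removed, $\{\mu\in\mathbb R:\|f(\mu)\|\leqslant\theta\}$ is therefore a set $F$ as in Lemma 2, of measure at least $2\ell$. Apply Lemma 2(iii) to $e^*f$ for all unit vectors $e$, and choose $\xi$ by Lemma 3. This gives

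$$1\leqslant\|f(\xi+\mathrm i)\|\leqslant\theta\, e^{(N+1)\operatorname{arsinh}(1/\ell)}=\theta\,\gamma(\ell)^{-(N+1)}.$$

(ii) Equation (3) is unchanged when every $c_j$ is replaced by $-c_j$. So we may assume that all parameters lie in $[0,1]$. Let $R=\varrho(E)^m$ and $C=\max_E\|\Pi_m(\mathrm i\mu)\|$. Part (i) and the Schur form of a $2\times2$ matrix give

$$\gamma(\ell)^{mk+1}\leqslant\max_{\mu\in E}\|\Pi_m(\mathrm i\mu)^k\|\leqslant R^k+kCR^{k-1}.$$

Taking $k$th roots and letting $k\to\infty$ yields $R\geqslant\gamma(\ell)^m$.

(iii) For $m=1$ and $c=\gamma(\ell)$ we have $\Delta(\mu)=(1-c^2)\mu=2c\mu/\ell$. Both roots of (3) then have modulus $c$ for $0\leqslant\mu\leqslant\ell$. □

**Remark 2** The bound also applies to a single matrix with sufficiently dense spectrum, even if the parameters are chosen with full knowledge of that matrix. Suppose that each point of $[\alpha,\beta]$ is within $\delta$ of the modulus of an eigenvalue of $S$, and let $\ell=\beta-\alpha>0$. By part (i) and Markov's inequality for derivatives of polynomials, the worst-case residual reduction after $N$ sweeps with parameters in $[0,1]$ is at least

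$$\big(1-2(N+1)^2\delta/\ell\big)\,\gamma(\ell)^{N+1}.$$

**Remark 3** The choice $\omega_j=0$ skips a sweep. Hence part (i) also gives the bound $\gamma(\ell)^{2k}$ for $k$ forward SOR sweeps with arbitrary parameters in $[0,1]$.

## THE OPTIMAL PARAMETERS OF THE METHOD

We first show that three parameters nearly attain the bound of Theorem 1 on every interval.

**Theorem 2** *Let $0\leqslant\alpha<\beta$ and $\ell=\beta-\alpha$. There is a cycle of three parameters in $(0,1)$ with $\varrho([\alpha,\beta])\leqslant\gamma(\ell)^{1/3}$.*

*Proof*: We consider two cases.

Case (a): $\alpha\leqslant\beta/2$. The constant parameter $1-\gamma(\beta)$ gives $\varrho=\gamma(\beta)\leqslant\gamma(2\ell)\leqslant\gamma(\ell)^{1/2}$, by the concavity of $\operatorname{arsinh}$ on $[0,\infty)$.

Case (b): $\alpha>\beta/2$. Put

$$\sigma=\alpha\beta+\ell^2,\qquad k=\alpha\beta\ell,\qquad P(\mu)=\frac{\mu^3-\sigma\mu}{k},\qquad\kappa=\gamma\Big(\frac{k}{1+\sigma}\Big)<\gamma(\ell).$$

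Then $P(\alpha)=-1$ and $P(\beta)=1$. Since $3\alpha^2-\sigma=2\alpha^2-\beta\ell>0$, the polynomial $P$ increases on $[\alpha,\beta]$. Also

$$\frac{1-\kappa^2}{2\kappa}=\frac{1+\sigma}{k}.\tag{10}$$

Take $(c_1,c_2,c_3)=(c,c,\kappa/c^2)$ with $\kappa^{1/3}\leqslant c<1$. All three parameters lie in $(0,1)$. By (3) and (4),

$$\Delta(\mu)=\Lambda\mu^3-(1-\kappa^2-\Lambda)\mu,\qquad\Lambda=(1-c^2)(1-\kappa/c)^2 .$$

We look for $c$ with $\Lambda=2\kappa/k$. As $c\to1$ we have $\Lambda\to0$. At $c=\kappa^{1/3}$ we have $\Lambda=8\kappa t^3$, where $t=(1-c^2)/(2c)$, and (10) reads

$$4t^3+3t=(1+\sigma)/k .$$

Since $k=\alpha(\sigma-\alpha^2)$, we have $27k^2\leqslant4\sigma^3$. If $4t^3<1/k$, then $(3t)^3<27/(4k)\leqslant(\sigma/k)^3$, which contradicts the last displayed equation. Hence $\Lambda\geqslant2\kappa/k$ at $c=\kappa^{1/3}$, and the required $c$ exists by continuity.

For this $c$, (10) gives $\Delta=2\kappa P$. So both roots of (3) have modulus $\kappa$ on $[\alpha,\beta]$, and $\varrho^3=\kappa$. □

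By Theorems 1 and 2, the least asymptotic number of sweeps per digit for one-sided cycles on $[\alpha,\beta]$ has the exact order $\beta-\alpha$ whenever $\beta-\alpha\geqslant1$.

We next remove all restrictions on the real parameters. Let $\tilde E=E\cup(-E)\cup\{0\}$. Let $P_m$ be the monic polynomial of degree $m$ with least maximum modulus on $\tilde E$, divided by that maximum.

**Theorem 3** *Let $E\subset[0,\infty)$ be compact, with at least $m/2$ nonzero points. The minimum of $\varrho(E)^m$ over all cycles of $m$ real parameters is the unique root $\kappa_m\in(0,1)$ of*

$$\kappa^{-1}+(-1)^m\kappa=2|P_m(\mathrm i)|.\tag{11}$$

Goujaud et al [10] optimize a similar trace polynomial for the cyclic heavy ball method; for general cycle length they assume that the optimal polynomial can be realized by step sizes. Here we construct the parameters, using the classical reconstruction of periodic Jacobi matrices [11]. A related reconstruction is used for splitting integrators in Ref. 12.

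*Proof*: Write $P=P_m$. The set $\tilde E$ has at least $m+1$ points, so $P$ is unique and has the parity of $m$. By the alternation theorem there are $x_0<\dots<x_m$ in $\tilde E$ with $P(x_j)=(-1)^{m-j}$. The $m$ zeros of $P$ separate these points.

If $m$ is even, then between its two middle zeros $|P|$ has a strict maximum at $0$. Since $0\in\tilde E$, this forces $x_{m/2}=0$. For either parity we may therefore take $x_{m-j}=-x_j$.

(a) *Construction.* Let $H$ be a positive multiple of $\prod_{j=1}^{m-1}(\mu-x_j)$, with $|H(0)|=1$ if $m$ is odd. Let $Z$ be the polynomial of degree at most $m-2$ that interpolates $P$ at $x_1,\dots,x_{m-1}$, with $Z=0$ if $m=1$. Put $F_m=2P-Z$ and $F_{m-1}=H$.

These two polynomials have opposite parities and positive leading coefficients. Their zeros strictly interlace, because $F_m(x_j)=(-1)^{m-j}$ for $0<j<m$. The Euclidean algorithm thus gives a Sturm sequence

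$$F_j=h_j\mu F_{j-1}-F_{j-2},\qquad h_j>0,\qquad j=m,\dots,1,$$

with $F_{-1}=0$ and a constant $F_0>0$. Put

$$\Gamma_j=\begin{pmatrix}h_j\mu&-1\\1&0\end{pmatrix},\qquad\Gamma=\Gamma_m\cdots\Gamma_1.$$

The first column of $\Gamma$ is $(F_m,H)^{\mathrm T}/F_0$. At $\mu=0$ the matrix $\Gamma$ is orthogonal and $(F_m(0),H(0))$ is a unit vector, so $F_0=1$. The $(2,2)$ entry of $\Gamma$ has degree at most $m-2$. Since $\det\Gamma=1$, it equals $1/F_m(x_j)=Z(x_j)$ at each zero $x_j$ of $H$. Hence this entry is $Z$, and $\operatorname{tr}\Gamma=2P$.

The composition of the maps $c\mapsto1/(h_j+c)$, $j=m,\dots,1$, sends $[0,1/h_1]$ continuously into itself. A fixed point gives positive numbers $c_j$ with $c_j=1/(h_j+c_{j+1})$ and $c_{m+1}=c_1$. Take $\omega_j=1-c_j$. Then $1-a_j=c_jh_j>0$, so $\kappa^2=\prod a_j<1$. Moreover, at $z=\mathrm i\mu$,

$$\mathrm i^{-1}JX_{a_j}=c_jD_{j+1}\Gamma_jD_j^{-1},\qquad D_j=\operatorname{diag}(1,-\mathrm ic_j).$$

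Thus $\Delta=2\kappa P$, and (3) gives $\varrho(E)^m=\kappa$. By (4), $\kappa$ solves (11). The root is unique because the left side of (11) decreases on $(0,1)$.

(b) *Optimality.* Let $Q$ be a real polynomial of degree at most $m$ with the parity of $m$. Interpolate $Q$ (for even $m$) or $Q/\mu$ (for odd $m$), as a polynomial in $\mu^2$, at the nodes $x_j^2$ with $x_j\geqslant0$. At $\mu^2=-1$ the Lagrange basis polynomials alternate in sign. Hence

$$|Q(\mathrm i)|\leqslant|P(\mathrm i)|\max_{\tilde E}|Q|,\tag{12}$$

with equality only for multiples of $P$.

Now take any cycle and any $R$ with $\varrho(E)^m<R<1$. By (3), $\kappa\leqslant R$. Since $K_c(0)=cJ$, the matrix $\Pi_m(0)$ has spectral radius $\kappa$. So the roots of (3) have modulus at most $R$ on all of $\tilde E$, and $|\Delta|\leqslant R+\kappa^2/R$ there. From (4) and (12),

$$|P(\mathrm i)|\geqslant\frac{1+(-1)^m\kappa^2}{R+\kappa^2/R}\geqslant\frac{R^{-1}+(-1)^mR}{2},$$

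because the middle expression decreases in $\kappa$. Hence $R\geqslant\kappa_m$, and therefore $\varrho(E)^m\geqslant\kappa_m$. □

**Remark 4** Let $\beta=\max E$, and let $C_m$ be the Chebyshev polynomial of the first kind. Replacing $P_m$ in (11) by $C_m(\mu/\beta)$ gives the SSOR value $\kappa=\gamma(\beta)^m$. By (12), a cycle of length $m$ can beat SSOR exactly when some point $\beta\cos(j\pi/m)$, $0\leqslant j<m/2$, is missing from $E$.

This never happens for $m=2$, so the optimal factor of the method of Ref. 4 is $\gamma(\beta)^2$. On $E=[\alpha,\beta]$ it happens exactly when $\alpha/\beta>\sin(\pi/(2m))$ for odd $m$, and $\alpha/\beta>\sin(\pi/m)$ for even $m$. For instance, if $1/2<\alpha/\beta\leqslant1/\sqrt2$, then some cycle of length three beats SSOR, but no cycle of length four does.

## THE ACCELERATED VARIANT

The accelerated method of Ref. 4 applies the same sweeps with $W+T$ and $T-W$ in place of $W$ and $T$. Assume that $T$ is positive semidefinite. Then $W+T$ is positive definite, and each eigenvalue $\mu$ is replaced by $(\mu-1)/(\mu+1)$. Theorems 1–3 thus apply to the set

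$$\hat E=\{\,|\mu-1|/(\mu+1):\mu\in E\,\}.$$

In particular, if $E$ is a nondegenerate interval containing 1, then $\hat E$ is an interval starting at 0. By Remark 4, no cycle of real parameters then improves on the worst-case factor of accelerated SSOR.

## EXAMPLES

The first example evaluates the bounds on a standard test problem. The other two show that the one-sidedness assumption in Theorem 1 is needed.

**Example 1** In Example 1 of Ref. 4, with time step equal to the mesh size $h$,

$$W=K+(3-\sqrt3)h^{-1}I,\qquad T=K+(3+\sqrt3)h^{-1}I,$$

where $K$ is the five-point negative Laplacian. The eigenvalues of $S$ fill $E=[1,2+\sqrt3]$ as $h\to0$. Table 1 lists the factors on this interval. One-sided cycles of any length save less than 27% of the sweeps of SSOR. By Remark 4, the shortest real cycle that saves anything has length seven.

**Table 1** Factors per double sweep on $[1,2+\sqrt3]$.

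| Quantity | Value |
|---|---|
| Optimal SSOR and two-parameter MSSOR, $\gamma(\beta)^2$ | 0.589 |
| Lower bound for one-sided cycles, $\gamma(\beta-\alpha)^2$ | 0.488 |
| Classical lower bound, $\chi$ | 0.464 |
| Formula of Ref. 4, $\gamma(\alpha)^2$ | 0.172 |

**Example 2** (Negative parameters.) Let $E=[\alpha,\beta]$ with $\beta=2\alpha$, and let $m=2k+1$. The polynomial

$$Q(\mu)=\frac{\mu}{\beta}\,C_k\!\left(\frac{2\mu^2-\alpha^2-\beta^2}{\beta^2-\alpha^2}\right)$$

is bounded by 1 on $\tilde E$, and $|Q(\mathrm i)|\geqslant\chi^{-k}/(2\beta)$. By (11) and (12),

$$\kappa_m\leqslant\beta\chi^k<2\alpha\,3^{-k}.$$

So, as $\alpha\to\infty$, a cycle of length $O(\log\alpha)$ achieves $\varrho(E)^2\leqslant1/2$. Every one-sided cycle has $\varrho(E)^2\geqslant\gamma(\alpha)^2\geqslant1-2/\alpha$. The parameters constructed in Theorem 3 are all below 1, so for large $\alpha$ some of them must be negative.

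**Example 3** (Mixed parameters in $(0,2)$.) Let $\alpha\geqslant1$ and $\varepsilon=1/(1+\alpha^2)$. Put

$$s_\pm=(1\pm1/\sqrt2)\,\varepsilon,\qquad c_\pm=\sqrt{1-s_\pm},\qquad s_0=1+c_-c_+ .$$

Consider the cycle

$$(\omega_1,\dots,\omega_5)=(1-c_-,\ 1-c_-,\ 1+c_+,\ 1+c_+,\ 1).$$

Here $\kappa=0$, so the spectral radius of $\Pi_5$ is the modulus of its trace. With $w=z^2-1$, multiplying out the matrices in (3) gives

$$\operatorname{tr}\Pi_5(z)=z\Big(1+\big(s_-+s_++(s_0-1)s_-s_+\big)w+s_0s_-s_+w^2\Big).$$

We have $s_-+s_+=2\varepsilon$, $s_-s_+=\varepsilon^2/2$ and $s_0=2+O(\varepsilon)$. For $w=O(1/\varepsilon)$ the bracket is therefore $(1+\varepsilon w)^2+O(\varepsilon)$. Uniformly on $E=[\alpha,\alpha+\sqrt\alpha/4]$,

$$\rho\big(\Pi_5(\mathrm i\mu)\big)=\mu\Big(\frac{\mu^2-\alpha^2}{1+\alpha^2}\Big)^2+O(1/\alpha).$$

Hence $\varrho(E)^5\to1/4$ as $\alpha\to\infty$, although the measure of $E$ tends to infinity.

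## CONCLUSIONS

For one-sided cycles, the worst-case convergence factor of the MSSOR method is bounded below in terms of the measure of the spectral set, however many parameters are used. Over all such cycles and all spectral sets of measure $\ell$, nothing improves on ordinary SSOR on $[0,\ell]$. On any interval, three parameters come within a factor 3 of the bound in the number of sweeps. For unrestricted real cycles, the optimum is given exactly by (11). We have not determined the exact one-sided optimum on $[\alpha,\beta]$ with $\alpha>0$, nor the optimum over all cycles in $(0,2)$.
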